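# Which b Bits? The Largest Collision Probability of a b-Bit Hash for Sets of Equal Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*b-bit minwise hashing* keeps the lowest $b$ bits of a minimum. On sparse data, disjoint sets then collide with probability $2^{-b}$, and sets of resemblance $R$ with probability $R+(1-R)2^{-b}$. We ask how large the second probability can be, for an arbitrary $b$-bit hash function, when the first is held at $2^{-b}$.

We consider sets of equal size in a large universe. For every fixed $R\in[1/2,1)$, and for $R=1/3$, the answer as $b$ grows is

$$R+2^{-b}+O_R\!\left(2^{-2b/(1+R)}\right).$$

It is attained, to this accuracy, by the *highest* $b$ bits of the minimum after a transformation that makes the minimum uniform. Among balanced $b$-bit functions of the minimum, the highest bits are best and the lowest bits are worst, for every $b$ and $R$. Some restriction on $R$ is needed in the general result: for $R<1/3$, a vote among the three smallest values pushes the coefficient of $2^{-b}$ above 1.

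## 1. INTRODUCTION

A hash function for duplicate detection should make similar sets collide often and unrelated sets collide rarely. With $b$ output bits and a large universe, the false-positive rate cannot be made appreciably smaller than $2^{-b}$. What remains to be optimized is the collision probability of similar sets.

We study sets $S_1,S_2$ of a common size $f$ in a universe of size $D$. Throughout,

$$a=|S_1\cap S_2|,\quad m=f-a,\quad N=f+m,\quad R=\frac aN,\quad s=\frac mf=\frac{1-R}{1+R},\quad q=2^b,$$

and $0<a<f$. Note that $R\ge1/2$, $a\ge 2m$ and $s\le1/3$ are equivalent.

### 1.1 The Lowest b Bits

Minwise hashing [4] applies a random permutation to the universe and records the minimum of each set. Two minima agree with probability $R$. Li and König [13] store only the lowest $b$ bits. As $f/D\to0$, their Theorem 1 gives the collision probability

$$P_b^{\rm low}=R+(1-R)2^{-b}.\tag{1}$$

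The second term comes from unequal minima that happen to share their last bits. It treats similar and unrelated sets alike. However, the minima of similar sets tend to be close even when they are unequal, and the lowest bits discard this information.

### 1.2 The Highest b Bits

Algorithm 1 keeps that information. As usual for large $D$, we replace the permutation by independent uniform values.

---

**Algorithm 1** Highest-bit minwise hashing for sets of size $f$.

1. Give each element of the universe an independent uniform value in $(0,1)$.
2. For a set $S$, let $z$ be its smallest value and put $v=(1-z)^f$.
3. Store $\lfloor 2^b v\rfloor$.

---

The variable $v$ is uniform, so disjoint sets still collide with probability $2^{-b}$. We show that the excess of the collision probability over $R$ becomes $(1-o(1))2^{-b}$. This is asymptotically $1/(1-R)$ times the excess in (1).

Our main result is that, for $R\ge1/2$, **no $b$-bit hash function with the same false-positive rate improves this coefficient**, whether or not it is based on a minimum.

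### 1.3 Related Work

Monotone quantization of a minimum is an established idea. It underlies HyperMinHash [16] and SetSketch [7], and Ertl [7] computes collision probabilities for logarithmic quantization. For $b=1$, Algorithm 1 is one bit of a Bloom filter [3]. Our main contribution is the upper bound.

Bavarian et al. [2] proved the optimality of minwise hashing for *correlated sampling*, where the output must be an element of the input set. A $b$-bit hash need not name an element, and the effect we study is of order $2^{-b}$. Our Lemma 1 is a single-function, equal-size case of a conjecture of Rivest stated in [2], where the case $m=1$ is proved.

In graph terms, we seek the best partition of a generalized Johnson graph into $2^b$ equal parts. For two parts and $m=1$, this is a case of the Kleitman–West problem. Ahlswede and Katona [1] solved it for $f=2$, and Zeng [17] solved it asymptotically for all $f$. Zeng's result shows that the highest bit is optimal when $b=m=1$. The paper [18] concerns two parts and $a=1$. Khot et al. [12] describe the small non-expanding sets in Johnson graphs. Optimal hash functions for the Hamming cube are studied in [5, 10]. We know of no earlier determination of the $2^{-b}$ term for sets.

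## 2. THE FUNDAMENTAL RESULTS

We begin with functions of the minimum.

**THEOREM 1.** *Partition $[0,1]$ into $q$ sets of measure $1/q$, and hash a set to the part containing its value $v$. For every $R$, the collision probability $P$ satisfies*

$$P_b^{\rm low}\le P\le P_b^{\rm high}:=\frac2q\sum_{j=1}^q\left(\frac jq\right)^s-1.\tag{2}$$

*Algorithm 1 attains the upper bound, and*

$$R+q^{-1}-q^{-1-s}\le P_b^{\rm high}\le R+q^{-1}.\tag{3}$$

**Table 1:** The two ends of (2) at $R=1/2$.

| $b$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lowest bits | 0.750 | 0.625 | 0.563 | 0.531 |
| Highest bits | 0.794 | 0.666 | 0.591 | 0.549 |

A ***b-bit scheme*** is any random function from the $f$-subsets of the universe to $q$ labels. Its collision probability is averaged over pairs with intersection size $a$, and its false-positive rate over disjoint pairs. An upper bound on the average also bounds any guarantee that holds for every pair.

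**THEOREM 2.** *Let $R\ge1/2$ or $R=1/3$. There is a constant $K_R$, depending only on $R$, with the following property. Fix $f,a,b$ and let $D\to\infty$. Every sequence of $b$-bit schemes with false-positive rate at most $2^{-b}+o(1)$ has collision probability at most*

$$R+2^{-b}+K_R\,2^{-2b/(1+R)}+o(1).$$

Since $1+s=2/(1+R)$, this matches (3) up to the constant in the third term. We do not estimate $K_R$, so the result is asymptotic in $b$. The constant does not grow with the set size.

Theorem 2 follows from an inequality that allows any number of labels, with any frequencies. Let $\Omega$ be a finite set with a probability distribution $w$. A **rule** is a symmetric function $F$ from $\Omega^f$ to a set of labels. With all coordinates drawn independently from $w$, define

$$p_i=\Pr(F=i),\qquad u=\max_i p_i,\qquad \delta=\sum_i p_i^2\le u,$$

$$P(F)=\Pr\big(F(Z,X)=F(Z,Y)\big),\qquad Z\in\Omega^a,\quad X,Y\in\Omega^m.$$

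**THEOREM 3.** *If $R\ge1/2$ or $R=1/3$, every rule satisfies*

$$P(F)\le R+s\delta+(1-s)u+K_R\,u^{1+s}.\tag{4}$$

At low resemblance the conclusion of Theorem 2 fails.

**THEOREM 4.** *Fix $f,a$ with $R<1/3$. There is $c>0$ such that, for all large $b$, some $b$-bit scheme has false-positive rate $2^{-b}$ and collision probability at least $R+(1+c)2^{-b}$.*

### 2.1 Proof of Theorem 1

For $x\le y$, the values of the two sets satisfy $\Pr(v_1\le x,\ v_2\le y)=xy^s$. This is the Cuadras–Augé distribution [6]. It has mass $R$ on the diagonal and density $s\max(x,y)^{s-1}$ elsewhere.

Let the parts be $I_1,\dots,I_q$. Using $sy^{s-1}=s+s(1-s)\int_y^1t^{s-2}dt$, we obtain

$$P=R+\frac sq+s(1-s)\int_0^1t^{s-2}\sum_j|I_j\cap[0,t]|^2\,dt.$$

The numbers $|I_j\cap[0,t]|$ lie in $[0,1/q]$ and sum to $t$. Their squares sum to at least $t^2/q$, which gives the lower bound in (2). By convexity, the sum is largest when the parts are filled one at a time. Consecutive intervals do this for every $t$ simultaneously.

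For consecutive intervals, the probability of a mismatch is

$$2\sum_{j=1}^{q-1}\frac jq\left[\left(\frac{j+1}q\right)^s-\left(\frac jq\right)^s\right],$$

and summation by parts gives (2). On the $j$th diagonal square, the density lies between $s(j/q)^{s-1}$ and $sx^{s-1}$. Hence $P_b^{\rm high}-R$ lies between $q^{-1}\int_{1/q}^1sx^{s-1}dx$ and $q^{-1}$, which is (3). □

### 2.2 Theorem 3 Implies Theorem 2

Let $w$ be uniform on the universe. Each realization of the scheme defines a rule, if tuples with repeated entries are given a fixed label. Repetitions have probability $O(f^2/D)$. Thus the collision probability is $E\,P(F)+o(1)$, and $E\delta\le1/q+o(1)$. Since

$$(u-1/q)^2\le\sum_i(p_i-1/q)^2=\delta-1/q,$$

both $u$ and $\delta$ tend to $1/q$ in probability. Now average (4). □

### 2.3 Plan and Tools

To prove Theorem 3, we first show that a rule with $P(F)\ge R$ and small $u$ has an element that almost determines the label (Section 3). We then bound the contribution of the most dominant element to within $O(u^2)$ (Section 4). Lowering the weight of that element would make a worst counterexample worse (Section 5).

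Grouping the coordinates into blocks of size $\gcd(f,a)$ gives a rule on a larger space with the same $P(F)$ and $p_i$. We may therefore assume $\gcd(f,a)=1$. Then $R$ determines $f$ and $a$, and the constants in Sections 3–5 may depend on them.

Write $(c)_k=c(c-1)\cdots(c-k+1)$. We use three standard facts.

**Kneser eigenvalues [14].** For $n\ge2m$, consider the random walk on $m$-subsets of an $n$-set that moves to a uniformly chosen disjoint subset. Its eigenvalues are $(-1)^k(m)_k/(n-m)_k$ for $0\le k\le m$.

**Finner's inequality [8].** Let the events $E_1,\dots,E_k$ depend on independent coordinates, each coordinate being used by at most $d$ events. Then $\Pr(\bigcap_t E_t)\le\prod_t\Pr(E_t)^{1/d}$.

**Hoeffding's decomposition [11].** For a symmetric event $G\subseteq\Omega^n$ of probability $\mu$, put

$$T_c(G)=E\left[\Pr(G\mid x_1,\dots,x_c)^2\right].$$

This is the probability that two tuples sharing $c$ coordinates both lie in $G$. There are numbers $V_0,\dots,V_n\ge0$ such that

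$$T_c(G)=\sum_k\frac{(c)_k}{(n)_k}V_k,\quad \sum_kV_k=\mu,\quad V_0=\mu^2,\quad V_1=n\operatorname{Var}\Pr(G\mid x_1).\tag{5}$$

In particular,

$$\operatorname{Var}\Pr(G\mid x_1,\dots,x_c)\le\frac cn\mu(1-\mu),\qquad T_c(G)\le\mu-\frac{n-c}n\mu(1-\mu).\tag{6}$$

## 3. A GOOD RULE HAS A DOMINANT ELEMENT

In this section $R\ge1/2$, so $f\ge3$. Suppose the $f$-subsets of a set $V$ are labeled. We say that $r\in V$ **leads** $V$ if all $f$-subsets of $V$ containing $r$ have the same label.

**LEMMA 1.** *Label the $f$-subsets of an $N$-set so that the members of each label class have a common element. Let $(A,B)$ be a uniformly random pair with $|A\cap B|=a$. Then $A$ and $B$ have the same label with probability at most $R$. Equality requires a leader.*

*Proof.* Take a class with common element $r$, and suppose it contains a fraction $\theta$ of the sets through $r$. Then $A$ belongs to it with probability $\theta/(1+s)$.

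Given $A\ni r$, the set $B$ misses $r$ with probability $s$. Given $r\in A\cap B$, the complements of $A$ and $B$ form a step of the Kneser walk on $N-1$ points. Its nontrivial eigenvalues are at most $(m)_2/(f-1)_2$, which is at most $s^2$ because $f\ge3m$. Therefore

$$\Pr(B\text{ is outside the class}\mid A\text{ is inside})\ge s+\kappa(1-\theta),\qquad \kappa=(1-s)(1-s^2).$$

For $s\le1/3$ we have $(1-s^2)^2>2s$, that is, $\kappa>2s/(1+s)=1-R$.

If every class has $\theta\le s/\kappa$, the mismatch probability is at least $\kappa>1-R$. Otherwise, take a class with $\theta>s/\kappa$. The pairs with exactly one member in it have probability at least

$$\frac{2\theta}{1+s}\big(s+\kappa(1-\theta)\big)=1-R+\frac{2(1-\theta)(\kappa\theta-s)}{1+s}.$$

This is at least $1-R$, with equality only if $\theta=1$. □

**LEMMA 2.** *For every $\varepsilon_0>0$ there is $u_0>0$ with the following property. If $u\le u_0$ and $P(F)\ge R$, then $\Pr(F(x,\cdot)=j)\ge1-\varepsilon_0$ for some label $j$ and some $x$ with $w(x)>0$.*

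*Proof.* Fix a large $M$. Draw $x_1,\dots,x_M$ independently, and use $F$ to label the $f$-subsets of the index set $[M]$.

*Step 1: classes have common elements.* Let $\mathcal E$ be the event that some class has no common element. Such a class has $k\le f+1$ members with empty intersection: take one member and, for each of its elements, a member missing that element. Each index lies in at most $k-1$ of these sets. By Finner's inequality, $k$ given sets of this kind share a label with probability at most

$$\sum_ip_i^{k/(k-1)}\le u^{1/f}.$$

Hence $\Pr(\mathcal E)=O_M(u^{1/f})$.

*Step 2: $N$-sets have leaders.* Fix an $N$-set $U\subseteq[M]$. The fraction of its pairs $(A,B)$ with equal labels has expectation $P(F)\ge R$. Outside $\mathcal E$, Lemma 1 bounds this fraction by $R$, and by $R-\gamma$ if $U$ has no leader. Here $\gamma>0$ is a constant, since there are finitely many partitions into classes. Consequently

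$$\Pr(\mathcal E\text{ fails and }U\text{ has no leader})\le\Pr(\mathcal E)/\gamma.$$

For small $u_0$, with probability at least $1/2$, the event $\mathcal E$ fails and every $N$-set has a leader.

*Step 3: the whole sample has a leader.* On this event, we show by induction that every $V\subseteq[M]$ with $|V|\ge N$ has a leader. Let $|V|\ge N+1\ge5$, and let $\sigma(y)$ lead $V\setminus\{y\}$.

Suppose $\sigma(y)\ne\sigma(y')$ and both lie in $V\setminus\{y,y'\}$. Some $f$-subset of the latter set contains both, so the two leaders give the same label. The sets through $\sigma(y)$ in $V\setminus\{y\}$ have only $\sigma(y)$ in common, and likewise for $y'$. This class would have no common element, a contradiction.

Thus every pair on which $\sigma$ differs has the form $\{y,\sigma(y)\}$, and there are at most $|V|$ such pairs. If every value of $\sigma$ were taken at most $|V|-2$ times, there would be at least $2(|V|-2)>|V|$ of them. So some value $r$ is taken at least $|V|-1$ times. Since $\sigma(r)\ne r$, we get $\sigma(y)=r$ for all $y\ne r$.

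Two $f$-sets through $r$ that differ by one exchange lie in a common $V\setminus\{y\}$, so they have the same label. Such exchanges connect all $f$-sets through $r$. Hence $r$ leads $V$.

*Step 4.* Put $t=\lfloor(M-1)/(f-1)\rfloor$. For each $r$, fix $t$ sets of size $f$ through $r$ that are otherwise disjoint. Given $x_r$, their labels are independent. If the lemma's conclusion failed, $[M]$ would have a leader with probability at most $M(1-\varepsilon_0)^{t-1}$. Choosing $M$ to make this less than $1/2$ gives a contradiction. □

## 4. THE CONTRIBUTION OF THE DOMINANT ELEMENT

Put $n=f-1$ and discard the points of weight zero. For a symmetric event $G$, let $G^y$ be its section with one coordinate fixed at $y$. For symmetric events $G\subseteq\Omega^n$ and $H\subseteq\Omega^f$, define

$$Q(G,H)=\Pr\big((Z,X')\in G,\ (Z,Y)\in H\big),\qquad Z\in\Omega^a,\ X'\in\Omega^{m-1},\ Y\in\Omega^m,$$

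$$\Phi(G,H)=2m\,Q(G,H)+a\,T_{a-1}(G).$$

To interpret $\Phi$, take $H=\{F=i\}$ and $G=H^x$. Then $\Phi(G,H)$ is the probability of a collision at label $i$ when $x$ is placed in one of the $N$ positions of $(Z,X,Y)$, summed over the positions.

The next lemma handles the labels that occasionally defeat the dominant element. It separates the influential points from a remainder of higher degree, in the spirit of [9, 12].

**LEMMA 3.** *Let $R\ge1/2$ and $\lambda=a+am/n$. There is $\varepsilon_0>0$ with the following property. Suppose $\mu=\Pr(G)\le\varepsilon\le\varepsilon_0$, $\Pr(H)\le u$, and $\Pr(H^y)\le1-\varepsilon$ for all $y$. Then*

$$\Phi(G,H)\le\mu\big(\lambda_\varepsilon+O(u)\big),\qquad\text{where }\ \lambda_\varepsilon=\lambda-\frac{am}n\Big(1+\frac1{2a}\Big)\varepsilon.$$

*Proof.* Take $\varepsilon_0\le1/3$. If $\mu\ge3u$, then $2mQ(G,H)\le2mu\le am\mu/n$. By (6),

$$\Phi(G,H)\le\mu\left(\lambda-\frac{am}n(1-\varepsilon)\right)\le\mu\lambda_\varepsilon.$$

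So assume $\mu<3u$. Put

$$g(y)=\Pr(G^y),\qquad\theta=\frac{a-1/2}n\in[1/2,1),\qquad W=\{y:g(y)\ge\theta\}.$$

Then $w(W)\le2\mu$. Let $G_0$ consist of the tuples in $G$ with no coordinate in $W$, and let $\mu_0=\Pr(G_0)$. By Bonferroni's inequalities,

$$n\,E[g1_W]=\mu-\mu_0+O(u\mu).\tag{7}$$

In the events defining $Q$ and $T_{a-1}$, a private coordinate of one tuple is independent of the other tuple. So the cases in which a private coordinate lies in $W$ contribute $O(u\mu)$. A union bound over the shared coordinates gives

$$\Phi(G,H)\le\Phi(G_0,H)+a\,E_y\Big[1_W(y)\big(2mQ_y+(a-1)T_{a-2}(G^y)\big)\Big]+O(u\mu),\tag{8}$$

where $Q_y$ is $Q(G,H)$ with one shared coordinate fixed at $y$. We bound the two main terms in turn.

*The points of $W$.* Fix $y\in W$, and write $g=g(y)$ and $e=1-\Pr(H^y)\ge\varepsilon$. Put

$$A=\frac{a-1}{n-1}\,g(1-g),\qquad B=\frac{a-1}n\,e.$$

The tuples defining $Q_y$ share $a-1$ free coordinates. By (6) and the Cauchy–Schwarz inequality,

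$$Q_y\le g(1-e)+\sqrt{AB},\qquad(a-1)T_{a-2}(G^y)\le(a-1)g-mA.$$

We have $2\sqrt{AB}-A\le B$. Also $B\le(1-\frac1{2a})ge$, because $g\ge\theta$. Hence

$$a\big(2mQ_y+(a-1)T_{a-2}(G^y)\big)\le ag\left[2m+a-1-m\Big(1+\frac1{2a}\Big)\varepsilon\right]=ng\lambda_\varepsilon.$$

By (7), the middle term of (8) is at most $(\mu-\mu_0)\lambda_\varepsilon+O(u\mu)$.

*The remainder.* Let $\alpha(Z)=\Pr(H\mid Z)$ and $\xi(X')=\Pr(G_0\mid X')$. These are independent and lie in $[0,1]$. Multiply the inequality $\alpha+\xi\le1+\alpha\xi$ by $1_{G_0}(Z,X')$ and take expectations:

$$Q(G_0,H)+T_{m-1}(G_0)\le\mu_0+u\mu_0.$$

Applying (5) to $G_0$, we get

$$\Phi(G_0,H)\le2mu\mu_0+\sum_kc_kV_k,\qquad c_k=2m\left(1-\frac{(m-1)_k}{(n)_k}\right)+a\,\frac{(a-1)_k}{(n)_k}.$$

Here $c_0=a<\lambda=c_1$. For $1\le k<n$,

$$c_k-c_{k+1}=\frac{am\,[(a-1)_k-2(m-1)_k]}{(n)_{k+1}}.$$

Since $a\ge2m$, this is nonnegative, and it is positive for $k=1$. So for a constant $\gamma>0$,

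$$\Phi(G_0,H)\le\mu_0(\lambda+2mu)-\gamma(\mu_0-V_1).\tag{9}$$

Let $g_0(y)=\Pr(G_0^y)$, which is less than $\theta$ for every $y$. Then

$$V_1\le nE[g_0^2]=E\Big[1_{G_0}\sum_{k=1}^ng_0(x_k)\Big].$$

The inner sum is at most $(1+\theta)/2$ unless two of its terms exceed $(1-\theta)/(2n)$. By Markov's inequality and independence, that has probability $O(\mu_0^2)$. Thus $V_1\le\frac{1+\theta}2\mu_0+O(u\mu_0)$, and (9) gives

$$\Phi(G_0,H)\le\mu_0\big(\lambda-\gamma(1-\theta)/2+O(u)\big).$$

For small enough $\varepsilon_0$, this is at most $\mu_0(\lambda_\varepsilon+O(u))$. Substituting both bounds in (8) completes the proof. □

**LEMMA 4.** *Let $R\ge1/2$ or $R=1/3$. There are constants $u_0\in(0,1)$ and $C>0$ with the following property. Suppose $u\le u_0$ and $P(F)\ge R$. Put $H_i=\{F=i\}$, choose $(x,j)$ to maximize $\Pr(H_j^x)$, and write the maximum as $1-\varepsilon$. Then*

$$\sum_i\Phi(H_i^x,H_i)\le a+2m(1-\varepsilon)p_j+Cu^2.\tag{10}$$

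*Proof.* First let $R\ge1/2$. Take $\varepsilon_0$ from Lemma 3 and then $u_0$ from Lemma 2, so that $\varepsilon\le\varepsilon_0$. For the label $j$, the bound $Q(H_j^x,H_j)\le p_j$ and (6) give

$$\Phi(H_j^x,H_j)\le2mp_j+a-\lambda\varepsilon+\frac{am}n\varepsilon^2.$$

The other sections $H_i^x$ have total probability $\varepsilon$. By the choice of $(x,j)$, Lemma 3 applies to each of them. Adding, we see that the terms $\pm\lambda\varepsilon$ cancel:

$$\sum_i\Phi(H_i^x,H_i)\le a+2m(1-\varepsilon)p_j-\frac m{2n}\varepsilon^2+O(u\varepsilon).$$

Maximizing the last two terms over $\varepsilon$ gives (10).

Now let $R=1/3$, so that $f=2$ and $a=m=1$. Write $\nu=1-\varepsilon$ and $\mu_i=\Pr(H_i^x)\le\nu$. The label $j$ contributes at most $2p_j+\nu^2$. For $i\ne j$, considering whether $\mu_i\ge2u/\nu$ shows that

$$\Phi(H_i^x,H_i)\le2\min(\nu\mu_i,u)+\mu_i^2\le2\nu\mu_i+\mu_i\min(\nu,2u/\nu).$$

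The sum is therefore at most

$$1+2\nu p_j-\varepsilon^2+\varepsilon\big(2u+\min(\nu,2u/\nu)\big).$$

If $\nu\ge1/2$, the last two terms total at most $6u\varepsilon-\varepsilon^2\le9u^2$. If $\nu<1/2$ and $u\le1/16$, their total is negative, since $2u+\sqrt{2u}<1/2<\varepsilon$. □

## 5. PROOF OF THE UPPER BOUND

We prove Theorem 3 by varying the weight of one element, as in Razborov's differential method [15]. Take $u_0$ and $C$ from Lemma 4, and put

$$\chi(u)=(1-s)u+K_Ru^{1+s}-\frac Cau^2.$$

Choose $K_R$ so large that $\chi$ is increasing on $[0,1]$ and $\chi(u_0)\ge1$. Fix $\Omega$ and $F$, and choose $w$ to maximize the continuous function

$$\Delta(w)=P(F)-R-s\delta-\chi(u).$$

It suffices to show $\Delta(w)\le0$. Suppose instead that $\Delta(w)>0$. Then $u<u_0$ and $P(F)>R$, so Lemma 4 supplies $x$, $j$ and $\varepsilon$.

Since $w(x)>0$, the vector $w_t=(1+t)w-t1_x$ is a probability distribution for small $t\ge0$. Denote right derivatives at $t=0$ by dots. Each $p_i$ is an expectation over $f$ independent coordinates, so $\dot p_i=f(p_i-\Pr(H_i^x))$. It follows that

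$$\dot u\le fu,\qquad s\dot\delta\le2m\big(\delta-(1-\varepsilon)p_j\big).$$

Likewise, $P(F)$ is an expectation over $N$ independent coordinates. By (10) and $a=NR$,

$$\dot P=NP(F)-\sum_i\Phi(H_i^x,H_i)\ge N(P(F)-R)-2m(1-\varepsilon)p_j-Cu^2.$$

The terms in $p_j$ cancel in $\dot\Delta$. Using $N=(1+s)f$ and $P(F)-R>s\delta+\chi(u)$, we obtain

$$\frac{\dot\Delta}f>(1+s)\chi(u)-u\chi'(u)-s(1-s)\delta-\frac Cfu^2=s(1-s)(u-\delta)\ge0.$$

This contradicts the choice of $w$. □

## 6. IMPROVEMENT AT LOW RESEMBLANCE

We prove Theorem 4. Now $m>a$, so $f\ge3$. Fix a small $\eta>0$ and let $q\to\infty$. Implied constants depend only on $f$.

Algorithm 1 outputs $\ell(z)$, where $\ell(t)=\lfloor q(1-t)^f\rfloor$. Call the level sets of $\ell$ *buckets*. Near $t\in[1/4,3/4]$, their width is $(1+o(1))h(t)$, where $h(t)=1/(qf(1-t)^{f-1})$.

Call a set **special** if its three smallest values $t_1<t_2<t_3$ satisfy

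$$t_2\in[1/3,2/3],\qquad t_1>t_2-\eta,\qquad\ell(t_2)=\ell(t_3).$$

Give each special set the label $\ell(t_2)$, so that its second and third values outvote its first.

**The gain.** Only pairs containing a special set are affected. Among these, discard the cases in which a fourth value of $S_1\cup S_2$ lies within $2\eta$ of $t_2$, or a second pair of values in $[1/4,3/4]$ shares a bucket. These cases have probability $O(\eta^2/q+q^{-2})$. In the remaining cases, only one triple makes either set special.

If the union has a value below $t_1$, the labels differ both before and after the change. Otherwise, the triple consists of the three smallest values of the union. The union has such a triple with probability

$$(1+o(1))\,(N)_3\,\eta\int_{1/3}^{2/3}\frac{h(t)}2(1-t)^{N-3}dt=(c_0+o(1))\frac\eta q,$$

where $c_0>0$. All $(N)_3$ assignments of the triple to elements of the union are equally likely. The outcome changes in two cases.

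- A collision is *gained* when one set contains the triple, $t_1$ is private, and at least one of $t_2,t_3$ is shared. There are $2m[(f-1)_2-(m-1)_2]=2am(f+m-3)$ such assignments.
- A collision is *lost* when one set contains the triple, $t_1$ is shared, and at least one of $t_2,t_3$ is private. There are $2a[(f-1)_2-(a-1)_2]=2am(f+a-3)$ such assignments.

The difference is $2am(m-a)>0$. So the collision probability rises by at least $(c_1\eta-O(\eta^2)-o(1))/q$, for some $c_1>0$.

**Restoring balance.** Consider the label of a bucket near $t\in[1/3+2\eta,\,2/3-2\eta]$. The probability moved into this label and the probability moved out of it both equal

$$\tfrac12(f)_3\,\eta\,h(t)^2(1-t)^{f-3}\,\big(1+O(\eta)+o(1)\big).$$

There are $O(\eta q)$ other affected labels, and each changes by $O(\eta/q^2)$. The total imbalance is thus $(O(\eta^2)+o(1))/q$. Relabeling a symmetric event of this probability makes the labels exactly uniform, and changes the collision probability by at most twice that amount.

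Disjoint sets now receive independent uniform labels. For small enough $\eta$, the remaining gain and (3) prove Theorem 4. □

## 7. THE ROLE OF THE ASSUMPTIONS

**Equal sizes.** Let $A$ and $B$ be disjoint and of equal size. Each has resemblance $1/2$ with $A\cup B$, and if both collide with $A\cup B$, they collide with each other. If the latter event has probability $2^{-b}$, one of the two nested pairs collides with probability at most $(1+2^{-b})/2$. This is exactly (1). So no scheme with this false-positive rate beats the lowest bits on *all* pairs of resemblance $1/2$ when sizes may differ.

**The number of labels.** A small false-positive rate does not by itself give an excess of the same order. Store $v$ in full when $v>t$, and a single symbol otherwise. The false-positive rate is $t^2$, while the density in Section 2.1 gives collision probability $R+(1-R)t^{1+s}$. This is why (4) involves the largest label probability $u$.

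## 8. CONCLUSION

For sets of equal size in a large universe, we determined the $2^{-b}$ term of the best collision probability at false-positive rate $2^{-b}$, when $R\ge1/2$ or $R=1/3$. Its coefficient is 1. The highest bits of the uniformized minimum attain it, whereas the lowest bits give $1-R$. For $R<1/3$, a coefficient above 1 is attainable.

These results concern collision probabilities, and we make no claim about optimal estimation variance. We conjecture that Theorem 2 also holds for $1/3<R<1/2$. We also leave open whether the highest bits are exactly optimal for each fixed $b\ge2$ when $R\ge1/3$.
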